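# The Order Bottleneck: No Monotone Output Activation Can Replace a Mixture of Softmax

Claude

*Autonomous unpublished manuscript*

## Abstract

The softmax bottleneck has two standard remedies. One mixes several softmax functions. The other replaces the exponential with a different increasing function, as sigsoftmax does. Both raise the rank of the log-probability matrix, and the second needs no additional parameters. In this paper, we determine how far the second remedy can go. Let $M$ be the vocabulary size, and take Gaussian contexts and random embeddings of dimension $d=M^\alpha$. We prove that the width at which the best monotone activation reproduces a given output layer is $\min(d^k,M)^{1+o(1)}$. Here $k$ is the least degree of a polynomial of which the layer's score is a monotone function. For a mixture of only two softmax functions, $k$ is infinite, so every monotone activation needs almost full width. This persists for polylogarithmic $d$ and very coarse approximation. For numerically stable activations with logits of bounded variance, a constant perplexity ratio remains until the width is linear in $M$. Conversely, mixtures of quadratic width approximate every stable activation on bounded logits.

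## 1 Introduction

A neural language model multiplies a hidden vector of length $d$ by an embedding matrix and passes the resulting $M$ logits to softmax. Yang et al. [19] observed that the matrix of log probabilities then has rank at most $d+1$, and called this the softmax bottleneck. Their remedy, the mixture of softmax (MoS), evaluates several softmax functions for each prediction.

Kanai et al. [13] sought to remove the bottleneck by changing only the activation function. They traced the rank bound to the identity $\log\exp z=z$, listed four desirable properties of a replacement, and proposed sigsoftmax. Ganea et al. [7] learned the activation from data, and proved that requiring it to be increasing costs nothing in rank. These analyses show that one obstruction has been removed. However, they do not say which distributions become representable, and rank has turned out to be a weak predictor of perplexity [17]. The motivating question therefore remains: can a well-chosen activation, perhaps with a wider hidden vector, do the work of a mixture?

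In this paper, we answer this question in the negative for all monotone activations at once. We study the rankings that an output layer can produce, and show the following.

(i) A mixture of two softmax functions of width two can force every monotone activation to use width $M-1$ (Theorem 1). At this width plain softmax is already universal.

(ii) For typical embeddings and contexts, the required width is governed by one integer, the *monotone degree* of the target layer (Theorem 2). For mixtures it is infinite.

(iii) The separation survives approximation, both in log probabilities (Theorem 3) and in cross entropy (Theorems 5 and 6).

(iv) In the other direction, a mixture of quadratic width simulates any stable activation on bounded logits (Theorem 4).

## 2 Preliminaries

### 2.1 Output activation functions

Let $W\in\mathbb R^{M\times D}$ be an embedding matrix, $h(x)\in\mathbb R^D$ the hidden vector of a context $x$, and $z=Wh(x)$. The output functions of [13] have the form

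$$Q_i=\frac{g(z_i)}{\sum_{j=1}^M g(z_j)}.\tag{1}$$

The four desirable properties are nonlinearity of $\log g$, numerical stability of the gradient, non-negativity, and monotonicity. Softmax uses $g(z)=e^z$, and sigsoftmax uses $g(z)=e^z/(1+e^{-z})$. Our lower bounds hold for a larger class.

**Definition 1.** An *activation model of width $D\ge1$* consists of a subspace $S\subseteq\mathbb R^M$ of dimension at most $D$ and, for each context, a vector $z\in S$ and a distribution $Q$ such that

$$z_i\le z_j\ \Longrightarrow\ Q_i\le Q_j.$$

The model has *scale $B$* if in each context there is an $L>0$ such that $|\log Q_i-\log Q_j|\le L|z_i-z_j|$ for all $i,j$, and $L\,\mathrm{sd}(z)\le B$. Here $\mathrm{sd}(z)$ is the standard deviation of the $M$ logits.

Activation models include Eq. (1) for every nondecreasing $g\ge 0$, whether fixed, learned, or chosen anew in each context. The embeddings and the network computing $h(x)$ are arbitrary. A bias counts as one dimension.

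Scale is used only in Theorem 5. It quantifies numerical stability, since one can take $L$ to be a Lipschitz constant of $\log g$. Thus $L=1$ for softmax and the normalized sigmoid, and $L=2$ for sigsoftmax.

### 2.2 Softmax bottleneck

A language assigns a true distribution $P^*=P^*(\cdot\mid x)$ to each context $x$. Under softmax, $\log Q$ lies in $S+\mathbb R\mathbf 1$, where $\mathbf 1$ is the vector of ones. Exact representation is thus impossible when the vectors $\log P^*$ span more than $D+1$ dimensions [13, 19]. At width $M-1$, softmax represents every language with positive probabilities. For a nonlinear $\log g$, the rank argument no longer applies.

### 2.3 Mixture of softmax

A MoS of width $d$ averages $K$ softmax distributions that share embeddings $w_1,\dots,w_M\in\mathbb R^d$. Absorbing the partition functions into the mixture weights, we write it as

$$Q_i\ \propto\ \sum_{l=1}^K c_l(x)\exp\big(w_i^\top h_l(x)\big),\qquad c_l(x)>0.\tag{2}$$

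As for activation models, the quantities computed from the context are unrestricted.

### 2.4 Related work

Grivas et al. [9] studied rankings that a low-rank softmax cannot produce. Chang and McCallum [6] showed that linear dependencies among embeddings prevent one hidden vector from ranking certain words highest, and advocated mixtures for that reason. We allow the competing model to choose new embeddings in a much larger dimension.

The least dimension that reproduces a family of rankings is called its monotone rank. Lienkaemper [14] gives a square-root lower bound for Hadamard matrices through sign rank. The dimension bound for cyclic rankings used in Theorem 1 is known from social choice [3]. Our contribution there is to produce those rankings with a mixture of width two.

The closest separations come from retrieval. Jayaram [10] and Jayaram et al. [11] bound the dimension needed to approximate a maximum of inner products by one inner product. Agarwal et al. [1] prove an exponential separation for rankings. These results use a growing number of vectors. For two threshold functions, Bun et al. [5] show a quasi-polynomial increase of sign rank, in a line of work going back to Minsky and Papert [15]. Our bounds use two components, hold for typical instances, and reach almost the full dimension.

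Reducing dimension bounds to polynomial degree is the idea of the pattern matrix method [18]. The projection estimate in Lemma 2 follows standard lower bounds for linear and kernel methods [2, 8, 12]. The additional work here is to draw a contradiction from order alone, without a margin or a bound on the logits.

## 3 Proposed analysis

### 3.1 Reanalysis in terms of rankings

A monotone activation can change the size of every probability, but it cannot reverse the ranking of two logits. This alone can restore the bottleneck completely.

**Theorem 1.** *For every $M\ge2$, there is a language with $M$ contexts that is represented by a mixture of two softmax functions of width $2$, and by no activation model of width less than $M-1$.*

*Proof.* Put $t_j=-3^{-j}$ and $w_j=(t_j,t_j^2)$. In context $l\in\{1,\dots,M\}$, let

$$P^*_j\ \propto\ e^{-t_j}+\exp\Big(\lambda\big(2\cdot9^{-l}-(t_j-t_l)^2\big)\Big).$$

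This has the form (2). The coefficient of $\lambda$ is positive and strictly decreasing in $j$ for $j\ge l$, and negative for $j<l$. The first term is strictly decreasing in $j$. For large $\lambda$, the probabilities therefore decrease strictly in the order $l,l+1,\dots,M,1,\dots,l-1$.

The logits $z^{(l)}$ of a representing model have the same strict order. Set $C_{lj}=z^{(l)}_j-z^{(l)}_{j-1}$, with indices modulo $M$. The matrix $C$ has a positive diagonal, negative entries elsewhere, and zero row sums. Deleting its last row and column leaves a strictly diagonally dominant matrix, so $\operatorname{rank}C\ge M-1$. The rows of $C$ are images of vectors in $S$ under one linear map. Hence $\dim S\ge M-1$. ∎

Among the four desirable properties, monotonicity is the one responsible. The function $g(z)=\exp(\lambda\sin z)$ has the other three. By Kronecker's theorem, with rationally independent scalar embeddings it approximates every distribution whose log probabilities span at most $2\lambda$.

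Theorem 1 uses a delicate construction. We next show that the phenomenon is typical.

### 3.2 Monotone degree and the required width

Let $w_1,\dots,w_M\in\mathbb R^d$ be unit vectors, and let $\rho\in(0,1)$ satisfy $|w_i^\top w_j|\le\rho$ for $i\ne j$. Independent uniformly random unit vectors satisfy this with $\rho=\sqrt{6\log M/d}$, with probability at least $1-1/M$.

**Definition 2.** A *head* is a continuous function $F:\mathbb R^K\to\mathbb R$ whose level sets have measure zero. In the *Gaussian language* of $F$, a context consists of independent vectors $h_1,\dots,h_K\sim N(0,I_d)$, and

$$P^*_i\propto\exp F(v_i),\qquad v_i=(w_i^\top h_1,\dots,w_i^\top h_K).$$

The *monotone degree* $k(F)$ is the least degree of a polynomial $p$ such that $F=\varphi\circ p$, with $\varphi$ nondecreasing on the range of $p$. If no such polynomial exists, $k(F)=\infty$.

By the *polynomial regime* we mean $M\to\infty$ with $d=M^{\alpha+o(1)}$ and $\rho=M^{-\alpha/2+o(1)}$, for a fixed $\alpha\in(0,1)$. Probabilities below are taken over the context. The competing model may depend on $F$ and on the embeddings.

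**Theorem 2.** *Fix a head $F$, consider its Gaussian language in the polynomial regime, and put $\nu=\min(\alpha k(F),1)$.*

1. *Some activation model of width $M^{\nu+o(1)}$ has $Q=P^*$ in every context.*
2. *For each fixed $\varepsilon>0$, every activation model of width at most $M^{\nu-\varepsilon}$ has $Q\ne P^*$ with probability $1-o(1)$.*

The proof is in the appendix. The first statement comes from using all monomials of degree at most $k(F)$ as new embeddings, and letting the activation supply $\varphi$. Theorem 2 shows that no activation and no re-embedding improves the exponent of this construction, until the trivial width $M$ is reached.

In particular, when $M\le d^2$ there are only two cases. Either the head is a monotone function of a linear form, or it needs width $M^{1-o(1)}$. The sizes used in [13], $d=400$ and $M\le33{,}278$, satisfy $M\le d^2$.

### 3.3 Mixture of two softmax functions

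For $\beta>0$, consider the head

$$F_\beta(a,b)=\log\big(e^{\beta a}+e^{\beta b}\big).$$

Its Gaussian language is a MoS with two components. Writing $\mu(a,b)=\max(a,b)$, we have

$$\beta\mu\le F_\beta\le\beta\mu+\log2.\tag{3}$$

Every level curve of $\mu$ has a corner. A polynomial can follow these corners only if its gradient almost vanishes along the diagonal, which makes it almost constant.

**Lemma 1.** *Let $m\ge1$, $\zeta\ge0$ and $0<\delta\le1/(20m^4)$. Let $p$ be a polynomial of degree at most $m$. Suppose that for all $v,v'\in[-1,1]^2$,*

$$\mu(v')\ge\mu(v)+\delta\ \Longrightarrow\ p(v)\le p(v')+\zeta.$$

*Then the oscillation $\omega=\max p-\min p$ on $[-1,1]^2$ is at most $20m^2\zeta$.*

*Proof.* We use Markov's derivative inequality [4]: on an interval of length $\ell$, a polynomial $q$ of degree at most $m$ satisfies $\max|q'|\le(2m^2/\ell)\max|q|$. Applied to $p$ minus the midpoint of its range, it bounds both partial derivatives by $m^2\omega/2$. Moving each coordinate by at most $\delta$ within the square thus changes $p$ by at most $\delta m^2\omega$.

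Suppose $\mu(v)=\mu(v')=t$. If $t\ge0$, replace each coordinate of $v$ by its minimum with $t-\delta$. If $t<0$, add $\delta$ to both coordinates of $v'$. The hypothesis applies to the modified pair. By symmetry,

$$|p(v)-p(v')|\le\zeta':=\zeta+\delta m^2\omega.$$

Put $u(t)=p(t,t)$ and $q(a,b)=p(a,b)-u(a)$. Then $|q|\le\zeta'$ on the triangle $b\le a$. At $(t,t)$ we have $\partial_bq=\partial_bp$ and $\partial_aq=-\partial_bp$. The vertical and horizontal segments of the triangle ending at $(t,t)$ have lengths $1+t$ and $1-t$. Markov's inequality on the longer one gives $|\partial_bp(t,t)|\le2m^2\zeta'$.

The same bound holds for $\partial_ap(t,t)$, so $|u'|\le4m^2\zeta'$. Therefore

$$\omega\le8m^2\zeta'+2\zeta'\le10m^2\zeta+\omega/2.\qquad∎$$

**Corollary 1.** *For every $\beta>0$, $k(F_\beta)=\infty$. In the polynomial regime, activation models therefore need width $M^{1-o(1)}$ to represent a mixture of two softmax functions.*

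*Proof.* Suppose $F_\beta=\varphi\circ p$ with $\deg p=m\ge1$. By Eq. (3), $\mu(v')\ge\mu(v)+1/\beta$ implies $p(v')>p(v)$. Rescale the square $[-20m^4/\beta,20m^4/\beta]^2$ and apply Lemma 1 with $\zeta=0$. It follows that $p$ is constant, a contradiction. Theorem 2 gives the second statement. ∎

The same proof applies to a mixture of two sigsoftmax functions, because $(\log g)'\ge1$. The next theorem permits much smaller $d$ and large approximation errors. Its proof is also in the appendix.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is a $c>0$ with the following property. Suppose $\rho\le(\log M)^{-14}$, and put $m=\lceil\log M/\log(1/\rho)\rceil$. Let $S\subseteq\mathbb R^M$ be a subspace of dimension at most $M^{1-\varepsilon}$. In the Gaussian language of $F_\beta$, with probability $1-o(1)$, every $z\in S$ has a pair of tokens with*

$$z_i\le z_j\qquad\text{and}\qquad\log\frac{P^*_i}{P^*_j}\ge\Lambda:=\frac{c\beta\sqrt{\log M}}{m^4}-\log2.$$

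*In these contexts, every activation model on $S$ has $\max_i|\log Q_i-\log P_i^*|\ge\Lambda/2$. The term $o(1)$ is uniform in the embeddings, $S$ and $\beta$.*

In the polynomial regime $m$ is bounded. For fixed $\beta$, the error is then a constant fraction of the entire range of the log probabilities, which is $O(\sqrt{\log M})$.

One can also take random embeddings with $d=\lceil\log^{30}M\rceil$, and $\beta=\log^5M$. The mixture then has polylogarithmic width, while every activation model of width $M^{1-\varepsilon}$ misestimates some probability by a factor exceeding any fixed power of $M$.

### 3.4 Simulation of activations by mixtures

There is no comparable separation in the opposite direction.

**Theorem 4.** *Consider Eq. (1) at width $d$. Suppose $\log g$ is $L$-Lipschitz and all logits satisfy $L|z_i|\le R$. For $0<\varepsilon<1$, a MoS of width $d(d+3)/2$ with $O((R+1)/\varepsilon^2)$ components matches every log probability in every context to within $\varepsilon$.*

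*Proof.* Rescale so that $L=1$. For small $\sigma>0$, let $t$ run over the multiples of $\sigma^2$ in $[-R-1,R+1]$, and put

$$\tilde g(z)=\sum_t g(t)\exp\big(-(z-t)^2/2\sigma^2\big).$$

Let $|z|\le R$ and $u=t-z$. Then $|\log g(t)-\log g(z)|\le|u|\le\sigma/2+u^2/2\sigma$. Hence $\tilde g(z)/g(z)$ lies between the sums of

$$e^{-\sigma/2}e^{-(1+\sigma)u^2/2\sigma^2}\,1_{|u|\le1}\qquad\text{and}\qquad e^{\sigma/2}e^{-(1-\sigma)u^2/2\sigma^2}$$

over a full grid of spacing $\sigma^2$. Both functions are unimodal, with maximum at most $2$ and integral $\sqrt{2\pi}\,\sigma(1+O(\sigma))$. The grid sum of a unimodal function differs from its integral divided by the spacing by at most its maximum. Thus

$$\tilde g(z)/g(z)=\sqrt{2\pi}\,\sigma^{-1}(1+O(\sigma))$$

uniformly in $z$. Take $\sigma$ to be a small constant times $\varepsilon$, and normalize.

Each exponent in $\tilde g(w_i^\top h)$ is affine in the $d(d+3)/2$ monomials of degree one and two in $w_i$. With these monomials as embeddings, the result has the form (2). ∎

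Applying Theorem 4 to each component shows that MoS also simulates a mixture of sigsoftmax with polynomial overhead.

## 4 Consequences for perplexity

The error in Theorem 3 might occur only on rare tokens. We therefore also bound the excess cross entropy

$$\mathcal E=\mathbb E_x\,\mathrm{KL}(P^*\,\|\,Q).$$

The perplexity of the model is $e^{\mathcal E}$ times that of the true distribution. We write $\gamma$ for the standard Gaussian measure on $\mathbb R^K$. Both proofs are in the appendix.

### 4.1 Numerically stable activations

**Theorem 5.** *Let $F$ be a head with $\int e^F d\gamma<\infty$, and let $m$ be an integer with $0\le m<k(F)$. There is a $c>0$, depending only on $F$ and $m$, with the following property. If $B\ge1$, $\rho\log M\le c$, and*

$$\frac DM+\sqrt D\,\rho^{m+1}\le\frac c{B^2},$$

*then every activation model of width $D$ and scale $B$ has $\mathcal E\ge c/B^2$ on the Gaussian language of $F$.*

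For $F_\beta$ in the polynomial regime, Corollary 1 lets us take $m=\lceil3/\alpha\rceil$. Then $\rho^{m+1}\le1/M$ for large $M$, and

$$D\le\frac{cM}{2B^2}\quad\Longrightarrow\quad\mathcal E\ge\frac c{B^2}.$$

The mixture has $\mathcal E=0$ at width $d$, with logits of variance $\beta^2$. At any fixed scale, every activation model stays a constant factor behind in perplexity until its width is proportional to the vocabulary size.

### 4.2 Arbitrary monotone activations

With no assumption on scale, the loss still cannot decay much faster than $1/D$.

**Theorem 6.** *Fix $\beta,\varepsilon>0$, and consider the Gaussian language of $F_\beta$ in the polynomial regime. For all sufficiently large $D$ with $D^{1+\varepsilon}\le M$, every activation model of width $D$ has $\mathcal E\ge D^{-1-2\varepsilon}$.*

## 5 Conclusion

We characterized the width that monotone output activations need on Gaussian languages. An activation supplies an outer monotone function for free, and the remaining polynomial degree must be paid for in width. A mixture of two softmax functions has no finite degree, so no monotone activation replaces it at substantially less than full width.

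These results concern representation, and they are consistent with the empirical gains of sigsoftmax over softmax. Our lower bounds after Theorem 1 are asymptotic, and we have not optimized the constants. We have not proved a constant cross-entropy gap for models of unbounded scale. That would require tolerating arbitrarily large logit errors on a constant fraction of the tokens, which resembles the problem of matrix rigidity.

## References

[1] M. Agarwal, V. Agrawal, S. Basu, A. Garg, and K. Shiragur. Retrieval needs multivectors: An exponential separation. arXiv:2608.21494, 2026.

[2] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39, 1993.

[3] A. Bogomolnaia and J.-F. Laslier. Euclidean preferences. *Journal of Mathematical Economics*, 43, 2007.

[4] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

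[5] M. Bun, N. S. Mande, and J. Thaler. Sign-rank can increase under intersection. In *ICALP*, 2019.

[6] H.-S. Chang and A. McCallum. Softmax bottleneck makes language models unable to represent multi-mode word distributions. In *ACL*, 2022.

[7] O.-E. Ganea, S. Gelly, G. Bécigneul, and A. Severyn. Breaking the softmax bottleneck via learnable monotonic pointwise non-linearities. In *ICML*, 2019.

[8] B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 49, 2021.

[9] A. Grivas, N. Bogoychev, and A. Lopez. Low-rank softmax can have unargmaxable classes in theory but rarely in practice. In *ACL*, 2022.

[10] R. Jayaram. Multi-vector embeddings are provably more expressive than single vector embeddings. arXiv:2606.23475, 2026.

[11] R. Jayaram, H. Lin, V. Mirrokni, and D. P. Woodruff. Near-optimal dimension lower bounds for single-vector embeddings of maximum inner product similarity. arXiv:2607.20393, 2026.

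[12] P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In *COLT*, 2020.

[13] S. Kanai, Y. Fujiwara, Y. Yamanaka, and S. Adachi. Sigsoftmax: Reanalysis of the softmax bottleneck. In *NeurIPS*, 2018.

[14] C. Lienkaemper. Using oriented matroids to find low rank structure in presence of nonlinearity. arXiv:2312.17365, 2023.

[15] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[16] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[17] D. G. Parthiban, Y. Mao, and D. Inkpen. On the softmax bottleneck of recurrent language models. In *AAAI*, 2021.

[18] A. A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 40, 2011.

[19] Z. Yang, Z. Dai, R. Salakhutdinov, and W. W. Cohen. Breaking the softmax bottleneck: A high-rank RNN language model. In *ICLR*, 2018.

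# Appendix

## A Proofs of theorems

The lower bounds have three steps. First, averages of the logits over regions of $\mathbb R^K$ agree with averages of a low-degree polynomial. Second, a polynomial that follows the ranking must be almost constant. Third, the ranking bounds individual logits by these averages, which forces the logit vector itself to be constant.

### A.1 Averages of logits

Fix the subspace $S$ of a model of width $D$, and enlarge it to contain $\mathbf 1$. Its dimension is then at most $2D$. Fix an integer $m\ge0$, and put

$$\tau=2\Big(\frac DM+\sqrt D\,\rho^{m+1}\Big),\qquad\|z\|^2=\frac1M\sum_iz_i^2.$$

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\gamma$ for the norm of $L^2(\gamma)$.

Token $i$ *lies in* a Borel set $A\subseteq\mathbb R^K$ if $v_i\in A$. Let $N_A$ be the number of such tokens, and let $\bar z_A$ be the average of their logits. For a polynomial $p$, let $\bar p_A=\gamma(A)^{-1}\int_Ap\,d\gamma$.

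The vectors $v_i$ and $v_j$ are standard Gaussian with correlation $r=w_i^\top w_j$. We use two standard facts [16, Chapter 11]. The orthonormal Hermite polynomials $H_I$, of degree $|I|$, satisfy

$$\mathbb E\,H_I(v_i)H_{I'}(v_j)=r^{|I|}\,1_{I=I'}.\tag{4}$$

Gaussian hypercontractivity gives

$$\Pr(v_i\in A,\ v_j\in A)\le\gamma(A)^{2/(1+|r|)}.\tag{5}$$

For a context and a vector $z$, define the polynomial

$$p_z=\sum_{|I|\le m}\Big(\frac1M\sum_iz_iH_I(v_i)\Big)H_I.$$

Given $\eta>0$ and $0<\xi\le1/2$, call a set $A$ of positive measure *good* in a context if both of the following hold:

(a) $|N_A/M-\gamma(A)|\le\xi\gamma(A)$.

(b) For **all** $z\in S$, $\ \big|\frac1M\sum_{v_i\in A}z_i-\int_Ap_z\,d\gamma\big|\le\eta\sqrt{\gamma(A)}\,\|z\|$.

**Lemma 2.** *If $\gamma(A)\ge1/M$ and $\rho\log M\le1/2$, then*

$$\Pr(A\text{ is not good})\le\frac\tau{\eta^2}+\frac1{\xi^2}\Big(\frac1{M\gamma(A)}+4\rho\log M\Big).$$

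*Proof.* For $i\neq j$, the right side of Eq. (5) is at most

$$\gamma(A)^2M^{2\rho}\le\gamma(A)^2(1+4\rho\log M).$$

Hence $\operatorname{Var}N_A\le M\gamma(A)+4M^2\gamma(A)^2\rho\log M$. Chebyshev's inequality bounds the failure probability of (a) by the second term.

Let $f$ be $1_A$ minus its projection onto polynomials of degree at most $m$, and let $\mathbf f=(f(v_i))_{i\le M}$. By the definition of $p_z$, the difference in (b) equals $z^\top\mathbf f/M$. If $\Pi$ is the orthogonal projection onto $S$, its absolute value is at most $\|z\|\,|\Pi\mathbf f|/\sqrt M$.

Let $\Sigma=\mathbb E\,\mathbf f\mathbf f^\top$. By Eq. (4), its diagonal entries equal $\|f\|_\gamma^2\le\gamma(A)$. Its other entries have absolute value at most $\rho^{m+1}\gamma(A)$. The Frobenius norm of $\Pi$ is at most $\sqrt{2D}$, so the Cauchy–Schwarz inequality gives

$$\mathbb E|\Pi\mathbf f|^2=\operatorname{tr}(\Pi\Sigma)\le\gamma(A)\big(2D+\sqrt{2D}\,M\rho^{m+1}\big)\le M\tau\gamma(A).$$

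Thus $|\Pi\mathbf f|^2>M\eta^2\gamma(A)$ has probability at most $\tau/\eta^2$. ∎

For a good set, $M\gamma(A)/N_A$ is at most $2$ and within $2\xi$ of $1$. Also, $|\bar p_A|\le\|p\|_\gamma/\sqrt{\gamma(A)}$. With $p=p_z$, it follows that

$$|\bar z_A-\bar p_A|\le2\xi|\bar p_A|+\frac{2\eta\|z\|}{\sqrt{\gamma(A)}},\qquad|\bar z_A|\le\frac{2(\|p\|_\gamma+\eta\|z\|)}{\sqrt{\gamma(A)}}.\tag{6}$$

### A.2 Obstructions

**Definition 3.** An *obstruction of degree $m$* is a finite family $\mathcal A$ of sets of positive measure, together with a distinguished member $A_0$, a relation $\prec$, and constants $\Gamma,\Gamma'\ge1$, having the following property.

Let $(y_A)_{A\in\mathcal A}$ be numbers with $y_{A_0}=0$ and $y_A\le y_{A'}$ whenever $A\prec A'$. If a polynomial $p$ of degree at most $m$ satisfies $|\bar p_A-y_A|\le\zeta$ for all $A\in\mathcal A$, then

$$\max_{A\in\mathcal A}|\bar p_A|\le\Gamma\zeta,\qquad\|p\|_\gamma\le\Gamma'\zeta.$$

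For a given obstruction, we always set

$$\xi=\frac1{4\Gamma},\qquad\gamma_0=\min_{A\in\mathcal A}\gamma(A),\qquad\eta'=\frac{10\Gamma'\eta}{\sqrt{\gamma_0}}.$$

**Lemma 3.** *Suppose all sets of an obstruction are good. Let $z\in S$ satisfy $\bar z_{A_0}=0$, and $\bar z_A\le\bar z_{A'}$ whenever $A\prec A'$. Then every good set $A$, whether or not it belongs to $\mathcal A$, satisfies*

$$|\bar z_A|\le\eta'\|z\|/\sqrt{\gamma(A)}.$$

*Proof.* Let $p=p_z$ and $\zeta=\max_{A\in\mathcal A}|\bar z_A-\bar p_A|$. Definition 3 and the first inequality in (6) give

$$\zeta\le2\xi\Gamma\zeta+2\eta\|z\|/\sqrt{\gamma_0}.$$

Hence $\zeta\le4\eta\|z\|/\sqrt{\gamma_0}$. Substitute $\|p\|_\gamma\le\Gamma'\zeta$ into the second inequality in (6). ∎

**Lemma 4.** *If $m<k(F)$, there is an obstruction of degree $m$ that consists of closed balls and has at least one related pair, such that $\max_AF<\min_{A'}F$ whenever $A\prec A'$. Any closed ball of positive radius can serve as $A_0$.*

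*Proof.* Let $q$ be a nonconstant polynomial of degree at most $m$. We claim that there are $v,v'$ with $F(v)<F(v')$ and $q(v)>q(v')$.

Otherwise, $F(v)<F(v')$ always implies $q(v)\le q(v')$. Equality is impossible, since $q$ would then be constant on the nonempty open set $\{F(v)<F<F(v')\}$. So $F(v)<F(v')$ implies $q(v)<q(v')$. This says that $F$ is a nondecreasing function of $q$, contradicting $m<k(F)$.

Small balls $A,A'$ around $v,v'$ satisfy $\max_AF<\min_{A'}F$ and $\bar q_A>\bar q_{A'}$. The last condition is open in $q$. The mean-zero polynomials of degree at most $m$ with $\|q\|_\gamma=1$ form a compact set. Hence there are finitely many pairs $A\prec A'$ and a $c_0>0$ such that each such $q$ has $\bar q_A-\bar q_{A'}\ge c_0$ for some pair. If $m=0$, take any one pair of balls with $\max_AF<\min_{A'}F$. Add $A_0$ to the family.

Now let $p$ be as in Definition 3, and write $p=b+p_0$ with $b$ constant and $p_0$ of mean zero. Every related pair has $\bar p_A-\bar p_{A'}\le2\zeta$, so $\|p_0\|_\gamma\le2\zeta/c_0$. Since $|\bar p_{A_0}|\le\zeta$, we also have $|b|\le\zeta+\|p_0\|_\gamma/\sqrt{\gamma(A_0)}$. Thus $\|p\|_\gamma=O(\zeta)$, and therefore $\max_{A\in\mathcal A}|\bar p_A|=O(\zeta)$. ∎

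### A.3 From averages to individual logits

Let $G$ be a head and $\Delta\ge0$. We say that $z$ *respects $G$ with gap $\Delta$* if

$$G(v_i)>G(v_j)+\Delta\ \Longrightarrow\ z_i>z_j.$$

Fix an integer $n\ge4$, and put $\theta=1/n$. The law of $G$ has no atoms, so for $1\le l\le n-1$ we can choose *tail sets*

$$U_l=\{G>t_l\},\qquad V_l=\{G<s_l\},\qquad\gamma(U_l)=\gamma(V_l)=M^{-l\theta}.$$

**Lemma 5.** *Take an obstruction with $\inf_{A'}G>\sup_AG+\Delta$ whenever $A\prec A'$. Assume*

$$t_{l+1}\ge t_l+\Delta,\qquad s_{l+1}\le s_l-\Delta,\qquad s_1+\Delta\le G\le t_1-\Delta\ \text{ on }A_0.\tag{7}$$

*If all sets of the obstruction and all tail sets are good, and $4nM^{2\theta}\eta'^2<1$, then no $z\in S$ respects $G$ with gap $\Delta$.*

*Proof.* Suppose that $z$ does. Subtract a constant so that $\bar z_{A_0}=0$. Lemma 3 then applies. By Eq. (7), every token in $U_1$ has a larger logit than every token in $A_0$, so its logit is positive. In particular, $z\ne0$.

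We bound the positive part $z_+$. Put $U_0=\mathbb R^K$. For $0\le l\le n-3$, a token outside $U_{l+1}$ has a smaller logit than every token in $U_{l+2}$. Its logit is thus at most $\bar z_{U_{l+2}}$. The tokens in $U_l\setminus U_{l+1}$ therefore contribute to $\|z_+\|^2$ at most

$$2\gamma(U_l)\,\frac{\eta'^2\|z\|^2}{\gamma(U_{l+2})}=2M^{2\theta}\eta'^2\|z\|^2.$$

The remaining tokens lie in $U=U_{n-2}$ and have positive logits. They contribute at most

$$\frac1M(N_U\bar z_U)^2\le4M\gamma(U)\,\eta'^2\|z\|^2=4M^{2\theta}\eta'^2\|z\|^2.$$

Hence $\|z_+\|^2\le2nM^{2\theta}\eta'^2\|z\|^2$. The sets $V_l$ give the same bound for the negative part. Adding the two bounds yields $\|z\|^2<\|z\|^2$, a contradiction. ∎

### A.4 Proof of Theorem 2

*Upper bound.* Suppose $F=\varphi\circ p$ with $\deg p=k$. In each context, $z_i=p(v_i)$ is a polynomial of degree at most $k$ in $w_i$. So $z$ lies in a fixed subspace of dimension at most $\binom{d+k}k$, and $g=e^\varphi$ gives $Q=P^*$. Softmax of width $M-1$ also suffices, for any $F$. Take the smaller of these widths.

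*Lower bound.* Let $m=\min(k(F)-1,\lceil1/\alpha\rceil)$. Then $\alpha(m+1)\ge\nu$, so $D\le M^{\nu-\varepsilon}$ gives $\tau\le M^{-\varepsilon/2+o(1)}$.

Take the obstruction of Lemma 4, with a ball $A_0$ satisfying $\inf F<\min_{A_0}F$ and $\max_{A_0}F<\sup F$. This obstruction does not depend on $M$. Put $G=F$ and $\Delta=0$, and fix $n\ge4$ with $\theta<\varepsilon/6$. The sets $\{F>\max_{A_0}F\}$ and $\{F<\min_{A_0}F\}$ have fixed positive measure, so Eq. (7) holds for large $M$.

Set $\eta^2=\tau M^\theta$. There are boundedly many obstruction and tail sets, each of measure at least $M^{-1+\theta}$. By Lemma 2, all are good except with probability $O(M^{-\theta}+\rho\log M)=o(1)$. Moreover,

$$4nM^{2\theta}\eta'^2=O(\tau M^{3\theta})=o(1).$$

By Lemma 5, with probability $1-o(1)$ no $z\in S$ respects $F$ with gap zero. If $Q=P^*$, then the model's logits do respect $F$ with gap zero. ∎

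### A.5 Proof of Theorem 3

Fix $n\ge4$ with $\theta\le\varepsilon/5$. Constants may depend on $\varepsilon$, and $M$ is large. Note that $m=O(\log M/\log\log M)$. Since $\rho^{m+1}\le1/M$, we have $\tau\le4M^{-\varepsilon}$. Put

$$G=\mu,\qquad T=\frac\theta4\sqrt{\log M},\qquad\Delta=\frac T{200m^4}.$$

Divide $[-T,T]^2$ into $(400m^4)^2$ closed square cells of side $\Delta$. Let $A_0$ be any cell, and put $A\prec A'$ if $\min_{A'}\mu>\max_A\mu+\Delta$.

*The cells form an obstruction.* Let $p$, $y_A$ and $\zeta$ be as in Definition 3, and let $Y=\max_{[-T,T]^2}|p|$. Markov's derivative inequality bounds both partial derivatives by $m^2Y/T$. For $v$ in a cell $A$, we therefore have

$$|p(v)-y_A|\le\zeta_0:=\zeta+\frac{2\Delta m^2Y}T=\zeta+\frac Y{100m^2}.$$

If $\mu(v')\ge\mu(v)+4\Delta$, then cells containing $v$ and $v'$ are related, so $p(v)\le p(v')+2\zeta_0$. Apply Lemma 1 after rescaling, with $\delta=4\Delta/T=1/(50m^4)$. The oscillation of $p$ is at most $40m^2\zeta_0$. Since $|p|\le\zeta_0$ on $A_0$,

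$$Y\le41m^2\zeta_0=41m^2\zeta+0.41Y.$$

Thus $Y\le70m^2\zeta$, and we may take $\Gamma=70m^2$.

Chebyshev's extremal inequality [4] says that a polynomial of degree at most $m$, bounded by $Y$ on $[-1,1]$, is bounded by $Y(2|t|)^m$ for $|t|\ge1$. Applied along lines through the origin, it gives $|p(v)|\le Y\max(1,2|v|/T)^m$. Since $\int|v|^{2m}d\gamma=2^mm!\le(2m)^m$ and $m=o(T^2)$,

$$\|p\|_\gamma^2\le Y^2\big(1+(8m/T^2)^m\big)\le2Y^2.$$

We may therefore take $\Gamma'=140m^2$. Also, $\gamma_0\ge\Delta^2e^{-T^2}/2\pi\ge M^{-\theta}$.

*The tail sets are separated.* As $t\to\infty$, we have $\gamma(\mu>t)=e^{-(1+o(1))t^2/2}$ and $\gamma(\mu<-t)=e^{-(1+o(1))t^2}$. Hence

$$t_l=(1+o(1))\sqrt{2l\theta\log M},\qquad s_l=-(1+o(1))\sqrt{l\theta\log M}.$$

Because $\sqrt{(l+1)\theta}-\sqrt{l\theta}\ge\theta/2$, consecutive thresholds differ by at least $T\ge\Delta$. In addition, $t_1\ge2T$ and $s_1\le-2T$. This proves Eq. (7).

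*Conclusion.* Set $\eta^2=\tau M^\theta$. There are $O(m^8)$ cells and tail sets, each of measure at least $M^{-1+\theta}$, and $\xi^{-2}=O(m^4)$. By Lemma 2, all are good except with probability

$$O\big(m^{12}(M^{-\theta}+\rho\log M)\big)=o(1).$$

Furthermore, $4nM^{2\theta}\eta'^2=O(m^4M^{4\theta-\varepsilon})=o(1)$. By Lemma 5, every $z\in S$ then has a pair with $z_i\le z_j$ and $\mu(v_i)>\mu(v_j)+\Delta$.

Eq. (3) gives $\log(P_i^*/P_j^*)\ge\beta\Delta-\log2$, which is $\Lambda$ with $c=\theta/800$. Since $Q_i\le Q_j$, one of the two log probabilities has error at least $\Lambda/2$. ∎

### A.6 Proof of Theorem 5

Take the obstruction of Lemma 4. Choose $\kappa>0$ such that $\min_{A'}F-\max_AF\ge3\kappa$ for all related pairs. Below, $C$ denotes constants depending only on $F$ and $m$.

Set $\eta^2=10|\mathcal A|\tau$. The hypothesis implies $M\ge1/c$. For small $c$, Lemma 2 therefore shows that all the balls are good with probability at least $0.8$. With probability at least $0.9$, we also have $\sum_ie^{F(v_i)}\le10M\int e^Fd\gamma$.

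Fix a context in which both events hold. Each ball contains at least $M/C$ tokens, and each of these has $P^*_i\ge1/(CM)$. Rescale $z$ so that $L=1$, and shift it so that $\bar z_{A_0}=0$. Since $\mathrm{sd}(z)\le B$ and $N_{A_0}\ge M/C$, we have $\|z\|\le CB$.

Write $r_i=Q_i/P^*_i$. Then

$$\delta:=\mathrm{KL}(P^*\|Q)=\sum_iP_i^*\,(r_i-1-\log r_i),\tag{8}$$

and every term is nonnegative. Call a token *bad* if $|\log r_i|>\kappa$. By Eq. (8), the fraction of bad tokens in each ball is at most $C\delta$.

For $A\prec A'$, choose tokens $i$ in $A'$ and $j$ in $A$ uniformly and independently. If neither is bad, then $\log Q_i-\log Q_j\ge\kappa$. Monotonicity gives $z_i>z_j$, and $L=1$ then gives $z_i-z_j\ge\kappa$. We also have $\mathbb E_{i,j}(z_i-z_j)^2\le CB^2$. Applying the Cauchy–Schwarz inequality on the event that one token is bad, we obtain

$$\bar z_{A'}-\bar z_A\ge\kappa(1-C\delta)-CB\sqrt\delta.$$

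Suppose $\delta\le c_1/B^2$ for a small enough constant $c_1$. Then this difference is at least $\kappa/2$ for every related pair. Lemma 3 applies, and bounds the same difference by

$$2\eta'\|z\|/\sqrt{\gamma_0}\le CB\sqrt\tau\le C\sqrt{2c}.$$

For small $c$, this is a contradiction. Thus $\delta>c_1/B^2$ with probability at least $0.7$. Choosing also $c\le0.7c_1$ completes the proof. ∎

### A.7 Proof of Theorem 6

Put $M'=\lfloor D^{1+\varepsilon}\rfloor$, and choose at least $M/(2M')$ disjoint blocks of $M'$ tokens each.

Within a block, distinct embeddings have inner products at most $(M')^{-\alpha/3}$ in absolute value. The restricted logits lie in a subspace of dimension at most $D\le(M')^{1-\varepsilon/(2+2\varepsilon)}$. Theorem 3 thus applies to the block with $m=\lceil3/\alpha\rceil$. The ratios $P^*_i/P^*_j$ do not depend on the rest of the vocabulary. For large $D$ we have $\Lambda\ge2$, so with probability $1-o(1)$ the block contains a token with $|\log r_i|\ge1$.

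With probability $1-o(1)$, all tokens of the block have $\mu(v_i)\ge-2\sqrt{\log M'}$. With probability at least $0.9$, the normalizer of $P^*$ is at most $20e^{\beta^2/2}M$. On these two events, every token of the block has $P_i^*\ge(M')^{-o(1)}/M$.

Since $r-1-\log r\ge1/3$ when $|\log r|\ge1$, each block contributes at least $(M')^{-o(1)}/M$ to the expectation of Eq. (8). Summing over the blocks gives

$$\mathcal E\ge(M')^{-1-o(1)}\ge D^{-1-2\varepsilon}.\qquad∎$$
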